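# The Central Limit Theorem for the Cross-Fit Augmented IPW Estimator: A Short Proof by Rotational Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented inverse probability weighting (AIPW) with cross-fitting is a standard way to estimate an average treatment effect. Jiang, Mukherjee, Sen and Sur proved that it remains asymptotically normal, with an inflated variance, when the dimension is proportional to the sample size and the signals need not be sparse. Their proof combines approximate message passing, deterministic equivalents and leave-one-out expansions. We give a short proof that uses none of these. It covers maximum likelihood and ridge propensity scores, allows unequal folds, and yields an explicit variance. Beyond textbook facts, its only input is the Gaussian min-max inequality. The required asymptotics of logistic regression are proved along the way.

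## 1. Introduction

An observational study records an outcome $y_i$, a treatment $A_i\in\{0,1\}$ and covariates $x_i\in\mathbb R^p$ for $n$ independent units. Under consistency, positivity and no unmeasured confounding, the average treatment effect (ATE) equals
$$\tau=\mathbb E\big[\mathbb E(y\mid A=1,x)-\mathbb E(y\mid A=0,x)\big].$$
The AIPW estimator [13] combines estimates of two nuisance functions, the propensity score (PS) and the outcome regression (OR). Its cross-fit version [4, 12] fits them on separate folds, evaluates on a third fold, and averages over the roles of the folds.

Jiang, Mukherjee, Sen and Sur [7, 15] established a central limit theorem for this estimator when $p/n\to\kappa>0$. In this regime both nuisance estimates are inconsistent, and the six estimators being averaged stay correlated at the $\sqrt n$ scale. The main obstacle is a circular dependence. The PS fitted on one fold is evaluated on a second, while the PS fitted on the second is evaluated on the first. The original proof handles such dependence through leave-one-out approximations, whose errors must be controlled simultaneously.

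We work with whole folds instead. Each fold can be rotated about the true PS direction, independently of the others, without changing its law. Consequently two folds interact through only four coordinates: the intercept, the true PS direction and their two fitted directions.

### 1.1. Our contributions

We reprove Theorems 3.3 and 3.4 of [7] in three steps.

1. **One fold.** We need just three scalar limits from a logistic regression. One convex problem in $L^2$ supplies all three, with or without a penalty.
2. **Two folds.** A rotation and a second moment bound resolve the circular dependence. No observation is left out and no estimator is expanded.
3. **The third fold.** The least squares contribution is the solution of a minimum-norm problem. Its high-dimensional part has an exact inverse chi-square law, so no resolvent analysis is needed.

The assumption in [7] that the empirical distributions of the signals converge is not needed.

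**Organization.** Section 2 gives the model and the related work, and Section 3 states the theorem. Section 4 derives it from three lemmas, and Section 5 concludes. The lemmas are proved in Appendices A–C.

### 1.2. Notation

Unmarked limits of random quantities are in probability, and "w.h.p." means with probability tending to one. We write $\sigma(t)=1/(1+e^{-t})$. For $u,v\in\mathbb R^N$, put $\langle u,v\rangle_N=u^\top v/N$ and $\|u\|_N^2=\langle u,u\rangle_N$. The norm $\|\cdot\|$ is Euclidean on vectors, and $\|\cdot\|_2$ is the $L^2$ norm on random variables.

## 2. Setup

The observations are i.i.d. with
$$x_i\sim\mathcal N(0,I_p/n),\qquad A_i\mid x_i\sim\mathrm{Ber}(\sigma(x_i^\top\beta)),\qquad y_i=\alpha^{(A_i)}+x_i^\top\beta^{(A_i)}+\epsilon_i^{(A_i)} .$$
The errors $\epsilon_i^{(t)}\sim\mathcal N(0,(\sigma^{(t)})^2)$ are independent of the covariates and treatments. Thus $\tau=\alpha^{(1)}-\alpha^{(0)}$. We assume $p/n\to\kappa>0$ and
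$$\frac{\|\beta\|^2}{n}\to\gamma^2,\qquad \frac{\|\beta^{(t)}\|^2}{p}\to\sigma_{t\beta}^2\quad(t=0,1),\qquad \frac{\langle\beta^{(0)},\beta^{(1)}\rangle}{p}\to\rho_{01}\sigma_{0\beta}\sigma_{1\beta}.$$
This is the normalization of [7]. The talk [15] divides $\|\beta\|^2$ by $p$, which only rescales $\gamma$.

Split the sample into folds $S_1,S_2,S_3$ of sizes $n_k$, with $n_k/n\to r_k\in(0,1)$. Fix $\lambda\ge0$, and put $\kappa_k=\kappa/r_k$ and $\lambda_k=\lambda/r_k$. For each permutation $(a,b,c)$ of $(1,2,3)$, do the following.

1. With $\ell(A,t)=\log(1+e^t)-At$, fit the PS on $S_a$:
$$\hat\beta_{S_a}=\arg\min_{\beta'}\sum_{i\in S_a}\ell(A_i,x_i^\top\beta')+\frac\lambda2\|\beta'\|^2,\qquad \hat\pi_i^a=\sigma(x_i^\top\hat\beta_{S_a}).$$
2. In each treatment arm of $S_b$, fit least squares with an intercept. Call the predictions at $x_i$ $\hat m_i^{(1),b}$ and $\hat m_i^{(0),b}$.
3. Evaluate on $S_c$:
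$$\hat\tau^{abc}=\frac1{n_c}\sum_{i\in S_c}\left[\hat m_i^{(1),b}+\frac{A_i(y_i-\hat m_i^{(1),b})}{\hat\pi_i^a}-\hat m_i^{(0),b}-\frac{(1-A_i)(y_i-\hat m_i^{(0),b})}{1-\hat\pi_i^a}\right].$$

The cross-fit estimator $\hat\tau_{cf}$ is the average of the six $\hat\tau^{abc}$.

Limits will be expressed through scalar variables. Let $U\sim\mathcal N(0,1)$, $A\mid U\sim\mathrm{Ber}(\sigma(\gamma U))$ and $\tilde A=2A-1$. Let $G,G_1,G_2,G_3$ be i.i.d. standard normal and independent of $(A,U)$.

**Definition 2.1.** The parameters are *feasible* if, for every $k$, we have $\kappa_k<1/2$ and, when $\lambda=0$, also
$$\kappa_k<h_{\rm MLE}(\gamma):=\inf_{t\in\mathbb R}\mathbb E(G-t\tilde AU)_+^2 .$$

These inequalities describe the existence regions for least squares and for the logistic MLE [2] to which [7, Section 3] restricts attention.

### 2.1. Background

*Treatment effects in proportional dimension.* Yadlowsky [19] studied variance inflation for sample-split estimators, using Wishart moments for the outcome regression. Celentano and Wainwright [3] develop debiased estimators for missing data models. Lahiry, Mukherjee and Sur [10] analyze cross-fitting in mediation models through deterministic equivalents. We know of no proof of the present theorem other than the one in [7].

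*Logistic regression.* The behavior of a single logistic fit is known [1, 14, 16, 20], and we claim no novelty for the statements of Proposition 3.1 and Lemma 4.1. We prove them so that no part of the difficulty is delegated to a citation. Gaussian comparison was applied to this problem by Salehi, Abbasi and Hassibi [14]. The passage to a convex problem in Hilbert space follows Montanari, Ruan, Sohn and Yan [11] and, most closely, Koriyama and Bellec [9], who proved Proposition 3.1 for $\lambda=0$.

*Symmetry.* Rotational invariance of a single logistic fit is used in [16, 20]. The second moment argument with two independent directions in Appendix B is in the spirit of Diaconis and Freedman [5]. Separating the outcome noise from the covariate term is already reflected in the variance formula of [7]. What we add is the treatment of the dependence between folds in Appendices B and C.

## 3. Main Results

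Given $(\theta,s,q)\in\mathbb R\times(0,\infty)^2$, let $R=R(A,U,G)\in(-1,1)$ be the unique root of
$$R=A-\sigma(\theta U+sG+qR).$$
It is a continuous function of $(A,U,G)$. The state equations for fold $k$ are
$$\mathbb E[UR]=\lambda_k\theta,\qquad \mathbb E[GR]=(\lambda_k-\kappa_k/q)\,s,\qquad q^2\,\mathbb E[R^2]=\kappa_ks^2. \tag{1}$$

**Proposition 3.1.** *For feasible parameters, (1) has a unique solution $(\theta_k,s_k,q_k)$.*

When $\lambda=0$ and $\kappa_k\ge h_{\rm MLE}(\gamma)$, there is no solution [9, Theorem 2.7]. So the second condition in Definition 2.1 excludes no case in which these constants are defined.

Let $R_k$ be the root corresponding to $(\theta_k,s_k,q_k)$, with $G_k$ in place of $G$. Define
$$Q_k=\frac1{\sigma(\theta_kU+s_kG_k)},\qquad \varphi_k=1-AQ_k,\qquad \omega_{ac}=\frac{q_c}{s_c}\,\mathbb E[\varphi_aR_c]\quad(a\ne c).$$
For a fold $b$, let $a<c$ be the other two. Put $Z=(1,U,G_a,G_c)^\top$ and $M=\mathbb E[AZZ^\top]$, a positive definite $4\times4$ matrix. Set
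$$\mu_b=\mathbb E[(\varphi_a+\varphi_c)Z]+(0,0,\omega_{ca},\omega_{ac})^\top,\qquad \Lambda_b=\kappa_c\mathbb E\varphi_a^2+\kappa_a\mathbb E\varphi_c^2-\omega_{ac}^2-\omega_{ca}^2,$$
and finally
$$f_b=\mathbb E\Big[A\big(Q_a+Q_c+Z^\top M^{-1}\mu_b\big)^2\Big]+\frac{\Lambda_b+\kappa_b\,\mu_b^\top M^{-1}\mu_b}{1/2-\kappa_b},\qquad f(\kappa,\gamma^2,\lambda)=\frac1{36}\sum_{b=1}^3\frac{f_b}{r_b}. \tag{2}$$
The dependence of $f$ on the fold proportions is suppressed.

**Theorem 3.2** (Jiang, Mukherjee, Sen and Sur). *For any $\lambda\ge0$ and feasible parameters, $\hat\tau_{cf}$ is well defined w.h.p., and*
$$\sqrt n(\hat\tau_{cf}-\tau)\xrightarrow{d}\mathcal N(0,\sigma_{cf}^2),$$
*where*
$$\sigma_{cf}^2=\big[(\sigma^{(0)})^2+(\sigma^{(1)})^2\big]f(\kappa,\gamma^2,\lambda)+\frac\kappa9\big(\sigma_{0\beta}^2+\sigma_{1\beta}^2-2\rho_{01}\sigma_{0\beta}\sigma_{1\beta}\big)\sum_{k=1}^3\frac1{r_k}. \tag{3}$$

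For equal folds, the last term is $\kappa(\sigma_{0\beta}^2+\sigma_{1\beta}^2-2\rho_{01}\sigma_{0\beta}\sigma_{1\beta})$, as in [15]. Formula (2) is derived here from scratch. It describes the same limit as the expression for $f$ in [7]; we do not use or carry out a term-by-term comparison.

## 4. Key Ideas and Proof of the Theorem

### 4.1. Coordinates and two elementary facts

Let $d=p-1$. In an orthonormal basis whose first vector points along $\beta$, write
$$\sqrt n\,x_i=(U_i,W_i)\in\mathbb R\times\mathbb R^d,\qquad z_i=(1,U_i,W_i)\in\mathbb R^{p+1}.$$
Then $W_i\sim\mathcal N(0,I_d)$ is independent of $(A_i,U_i)$, and $\mathbb P(A_i=1\mid U_i)=\sigma(\gamma_nU_i)$ with $\gamma_n\to\gamma$. From now on, "fold $k$" means the data $(A_i,U_i,W_i)_{i\in S_k}$.

Write $\hat\beta_{S_k}/\sqrt n=(\hat\theta_k,\hat s_k\nu_k)$, where $\hat s_k\ge0$ and $\|\nu_k\|=1$. Then
$$1/\hat\pi_i^k=1+\exp(-\hat\theta_kU_i-\hat s_kW_i^\top\nu_k). \tag{4}$$
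If the MLE does not exist, set it to zero. If $\hat s_k=0$, draw $\nu_k$ uniformly and regard it as part of the fold.

Applying a fixed orthogonal matrix $O$ to every $W_i$ in fold $k$ preserves the law of that fold. It leaves $(\hat\theta_k,\hat s_k)$ unchanged and sends $\nu_k$ to $O\nu_k$. Hence $\nu_k$ is uniform on the sphere and independent of $(\hat\theta_k,\hat s_k)$.

We use two facts repeatedly.

**(F1)** Suppose that, given a $\sigma$-field $\mathcal G$, the triples $(A_i,U_i,\Gamma_i)$, $i\in S_k$, are i.i.d. Here $(A_i,U_i)$ is as above, and $\Gamma_i$ is an independent standard Gaussian vector of fixed dimension. Let $\hat\vartheta$ be $\mathcal G$-measurable and converge to a constant $\vartheta$. Let $\psi$ be continuous, with at most exponential growth in $(U,\Gamma)$, locally uniformly in the parameter. Then
$$\frac1{n_k}\sum_{i\in S_k}\psi(A_i,U_i,\Gamma_i;\hat\vartheta)\to\mathbb E\,\psi(A,U,\Gamma;\vartheta).$$
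This follows from the conditional Chebyshev inequality and dominated convergence.

**(F2)** If $x$ is spherically symmetric in a subspace of dimension $j$ and $y$ is fixed, then $\mathbb E[(x^\top y)^2\mid\|x\|]\le\|x\|^2\|y\|^2/j$.

In particular, $\nu_a^\top\nu_c\to0$ for $a\ne c$.

### 4.2. Three lemmas

The first lemma describes one logistic fit.

**Lemma 4.1.** *The estimate $\hat\beta_{S_k}$ exists and is unique w.h.p. For every continuous $h$ of at most exponential growth,*
$$\hat\theta_k\to\theta_k,\qquad \hat s_k\to s_k,\qquad \frac1{n_k}\sum_{i\in S_k}h(A_i,U_i)\,W_i^\top\nu_k\to\frac{q_k}{s_k}\,\mathbb E[h(A,U)R_k].$$

The second concerns the covariate imbalance left in fold $c$ by weights fitted on fold $a$:
$$v_{ac}=\frac1{n_c}\sum_{i\in S_c}\Big(1-\frac{A_i}{\hat\pi_i^a}\Big)z_i .$$
Fix $b$, and let $a<c$ be the other folds. Let $(\nu_a,\tilde\nu_c)$ be the Gram–Schmidt orthonormalization of $(\nu_a,\nu_c)$, so that $\|\tilde\nu_c-\nu_c\|\to0$. Complete it to an orthonormal basis of $\mathbb R^d$ depending only on folds $a$ and $c$. Using this basis for the last $d$ coordinates, write
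$$v_{ac}+v_{ca}=(v',v'')\in\mathbb R^4\times\mathbb R^{p-3}.$$

**Lemma 4.2.** *We have $v'\to\mu_b$ and $\|v''\|^2\to\Lambda_b$.*

The third lemma brings in fold $b$. Let $X_b$ have rows $z_j^\top$, and let $u_b$ have entries $1/\hat\pi_j^a+1/\hat\pi_j^c$, where $j$ ranges over the treated units of $S_b$. The treated fraction tends to $\mathbb EA=1/2>\kappa_b$, and the treated covariates have a density. So $X_b$ has full column rank w.h.p., and we may define
$$w_b=\frac{u_b}{n_b}+X_b(X_b^\top X_b)^{-1}(v_{ac}+v_{ca}). \tag{5}$$

**Lemma 4.3.** *We have $n_b\|w_b\|^2\to f_b$.*

### 4.3. Proof of Theorem 3.2

Let $m_i=\alpha^{(1)}+x_i^\top\beta^{(1)}$, and let $\epsilon_b$ collect the errors of the treated units in $S_b$. Least squares gives
$$\hat m_i^{(1),b}-m_i=z_i^\top(X_b^\top X_b)^{-1}X_b^\top\epsilon_b .$$
The treated half of $\hat\tau^{abc}$ therefore equals
$$\frac1{n_c}\sum_{i\in S_c}m_i+\frac1{n_c}\sum_{i\in S_c}\frac{A_i\epsilon_i^{(1)}}{\hat\pi_i^a}+v_{ac}^\top(X_b^\top X_b)^{-1}X_b^\top\epsilon_b .$$
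Averaged over the six permutations, the last two terms give $\frac16\sum_bw_b^\top\epsilon_b$.

The map $(A_i,x_i)\mapsto(1-A_i,-x_i)$ preserves the joint law of treatments and covariates. It fixes every $\hat\beta_{S_k}$, since $\ell(1-A,-t)=\ell(A,t)$. It also exchanges the two arms and replaces $\hat\pi$ by $1-\hat\pi$. Hence the control half has the same form, with errors $\epsilon_b^\circ$ and weights $w_b^\circ$ distributed as $w_b$. Thus, w.h.p.,
$$\sqrt n(\hat\tau_{cf}-\tau)=D_n+\frac{\sqrt n}6\sum_b\big(w_b^\top\epsilon_b-w_b^{\circ\top}\epsilon_b^\circ\big),\qquad D_n=\frac{\sqrt n}3\sum_c\frac1{n_c}\sum_{i\in S_c}x_i^\top(\beta^{(1)}-\beta^{(0)}).$$

The variable $D_n$ is exactly centered Gaussian. Its variance $\frac19\|\beta^{(1)}-\beta^{(0)}\|^2\sum_cn_c^{-1}$ tends to the second term of (3). Given all covariates and treatments, the remaining sum is centered Gaussian with variance
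$$\Sigma_n=\frac n{36}\sum_b\Big[(\sigma^{(1)})^2\|w_b\|^2+(\sigma^{(0)})^2\|w_b^\circ\|^2\Big].$$
By Lemma 4.3, $\Sigma_n$ tends to the first term of (3). Bounded convergence now gives
$$\mathbb E\,e^{it\sqrt n(\hat\tau_{cf}-\tau)}=\mathbb E\big[e^{itD_n}e^{-t^2\Sigma_n/2}\big]+o(1)\to e^{-t^2\sigma_{cf}^2/2}.\qquad\blacksquare$$

## 5. Discussion

The proof isolates the effect of the circular dependence in the constants $\omega_{ac}$. They arise because the projections of fold $c$ on its own fitted direction behave like $G_c+q_cR_c/s_c$, and so carry information about its treatments.

The same argument gives the cross-fit covariances. Consider any linear combination $\sum C_{abc}\hat\tau^{abc}$. In the construction of $f_b$, replace $Q_a+Q_c$ by $C_{acb}Q_a+C_{cab}Q_c$ and $(\varphi_a,\varphi_c)$ by $(C_{abc}\varphi_a,C_{cba}\varphi_c)$, and drop the factor $1/36$ from $f$. The covariate term is still exactly Gaussian and the proofs are unchanged. By the Cramér–Wold device, the six estimators are jointly asymptotically normal.

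Our method relies on the Gaussian design. It does not explain the robustness to other covariate distributions seen in the simulations of [7, 15].

## Appendix A. One Fold

### A.1. Proof of Proposition 3.1

The loss $\ell(A,\cdot)$ is strictly convex and 1-Lipschitz, and $\ell(A,t)\ge(-\tilde At)_+$. For a square-integrable function $V$ of $(A,U,G)$, put $T=\theta U+sG+V$. We minimize
$$F(\theta,s,V)=\mathbb E\,\ell(A,T)+\frac{\lambda_k}2(\theta^2+s^2)\quad\text{over the cone}\quad\mathcal C=\{(\theta,s,V):\|V\|_2\le\sqrt{\kappa_k}\,s\}.$$

*Existence.* The function $F$ is convex and continuous, hence weakly lower semicontinuous, and $\mathcal C$ is weakly closed. It suffices to show that the sublevel sets of $F$ in $\mathcal C$ are bounded. This is clear if $\lambda>0$.

Let $\lambda=0$. The continuous convex function $\mathbb E(-\tilde AT)_+$ attains a minimum $c_0$ on the weakly compact set $\mathcal C\cap\{\theta^2+s^2=1\}$. Suppose $c_0=0$. At a minimizer $\tilde AT\ge0$, so $(-\tilde A(\theta U+sG))_+\le|V|$. Since $-\tilde AG$ is standard normal and independent of $(A,U)$, we get
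$$\mathbb E(sG-\theta\tilde AU)_+^2\le\kappa_ks^2 .$$
For $s>0$ this contradicts feasibility. For $s=0$ it fails because $\tilde AU$ takes both signs. So $c_0>0$, and homogeneity gives $F\ge c_0\sqrt{\theta^2+s^2}$ on $\mathcal C$.

*Optimality conditions.* Take $x_*=(\theta_*,s_*,V_*)\in\mathcal C$ and put $R=A-\sigma(T_*)$, which is never zero. The directional derivative of $F$ at $x_*$ is the linear form
$$F'(\theta,s,V)=(\lambda_k\theta_*-\mathbb E[UR])\,\theta+(\lambda_ks_*-\mathbb E[GR])\,s-\mathbb E[RV].$$
Since $\mathcal C$ is a convex cone, $x_*$ is a minimizer exactly when $F'\ge0$ on $\mathcal C$ and $F'(x_*)=0$. By Cauchy–Schwarz, the first condition says
$$\mathbb E[UR]=\lambda_k\theta_*,\qquad \lambda_ks_*-\mathbb E[GR]\ge\sqrt{\kappa_k}\,\|R\|_2. \tag{6}$$
This rules out $s_*=0$, which would force $V_*=0$ and $\mathbb E[GR]=0$. Given (6), the second condition says that equality holds in (6) and that $V_*=qR$ with $q=\sqrt{\kappa_k}s_*/\|R\|_2$. These are precisely the equations (1). So minimizers correspond bijectively to solutions of (1).

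*Uniqueness.* By strict convexity, two minimizers have the same $T$. Their $V$ components are bounded, so $(\theta-\theta')U+(s-s')G$ is bounded. Hence $\theta=\theta'$, $s=s'$ and $V=V'$. $\blacksquare$

### A.2. The comparison inequality

We use the following theorem of Gordon [6] and Thrampoulidis, Oymak and Hassibi [18]; see also [17, Theorem 6.1].

**Gaussian min-max theorem.** *Let $W\in\mathbb R^{N\times d}$, $g\in\mathbb R^N$ and $\xi\in\mathbb R^d$ have independent standard normal entries. Let $\mathcal S\subset\mathbb R^d\times\mathbb R^{d'}$ and $\mathcal U\subset\mathbb R^N$ be compact, and let $\psi$ be continuous. Put*
$$\Phi=\min_{(\eta,\zeta)\in\mathcal S}\max_{u\in\mathcal U}\{u^\top W\eta+\psi(\eta,\zeta,u)\},\qquad \phi=\min_{(\eta,\zeta)\in\mathcal S}\max_{u\in\mathcal U}\{\|\eta\|g^\top u+\|u\|\xi^\top\eta+\psi(\eta,\zeta,u)\}.$$
*Then $\mathbb P(\Phi<x)\le2\mathbb P(\phi\le x)$ for all $x$. If both sets are convex and $\psi$ is convex in $(\eta,\zeta)$ and concave in $u$, then also $\mathbb P(\Phi>x)\le2\mathbb P(\phi\ge x)$.*

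The usual statement has no variable $\zeta$. As noted in [8], this version follows by applying the usual one to $(\eta,\delta\zeta)$ and letting $\delta\downarrow0$.

### A.3. Proof of Lemma 4.1

Let $N=n_k$, let $W$ have rows $W_i^\top$ for $i\in S_k$, and let $\mathbf h=(h(A_i,U_i))_{i\in S_k}$. Write $V_*=q_kR$ and $F_*=F(\theta_k,s_k,V_*)$. Define
$$J(\theta,\eta,t)=\frac1N\sum_{i\in S_k}\ell(A_i,\theta U_i+t_i)+\frac{\lambda n}{2N}(\theta^2+\|\eta\|^2).$$
The logistic fit minimizes $J(\theta,\eta,W\eta)$.

Fix $K>\sqrt{\theta_k^2+s_k^2}$ and a small $\varepsilon>0$. Let
$$\mathcal B=\{(\theta,\eta,t):\theta^2+\|\eta\|^2\le K^2,\ \|t\|_N\le2K\},$$
and let $\mathcal B_\varepsilon$ be the compact subset on which
$$|\theta-\theta_k|+\big|\|\eta\|-s_k\big|+\big|\langle\mathbf h,t\rangle_N-\mathbb E[hV_*]\big|\ge\varepsilon .$$
Condition on $(A_i,U_i)_{i\in S_k}$. Apply the min-max theorem with $\psi=J-u^\top t$ and $\mathcal U=\{\|u\|\le2/\sqrt N\}$. The two values being compared are
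$$\Phi(\mathcal S)=\min_{\mathcal S}\big\{J+2\|W\eta-t\|_N\big\},\qquad \phi(\mathcal S)=\min_{\mathcal S}\Big\{J+2\Big(\big\|t-\|\eta\|g\big\|_N+\frac{\xi^\top\eta}{\sqrt N}\Big)_+\Big\}.$$

*Upper bound on $\mathcal B$.* Choose $\theta=\theta_k$, $\eta=-s_k\xi/\|\xi\|$ and $t_i=s_kg_i+V_*(A_i,U_i,g_i)$. We have $\|\xi\|/\sqrt N\to\sqrt{\kappa_k}$. By (F1), $\|t-s_kg\|_N\to\sqrt{\kappa_k}s_k$ and $J\to F_*$. This point lies in $\mathcal B$ w.h.p., and therefore
$$\phi(\mathcal B)\le F_*+o_p(1). \tag{7}$$

*Lower bound on $\mathcal B_\varepsilon$.* For $s\ge0$, put $\bar F=F+2(\|V\|_2-\sqrt{\kappa_k}s)_+$. Shrinking $V$ radially until the point lies in $\mathcal C$ changes $F$ by at most $(\|V\|_2-\sqrt{\kappa_k}s)_+$. Hence $(\theta_k,s_k,V_*)$ is also the unique minimizer of $\bar F$. By weak lower semicontinuity, there is $c_\varepsilon>0$ such that $\bar F\ge F_*+c_\varepsilon$ on the weakly compact set
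$$\big\{s\ge0,\ \ \theta^2+s^2\le K^2,\ \ \|V\|_2\le4K,\ \ |\theta-\theta_k|+|s-s_k|+|\mathbb E[h(V-V_*)]|\ge\varepsilon/2\big\}. \tag{8}$$

By (F1), the empirical law of $(A_i,U_i,g_i,\mathbf h_i)$ converges weakly, with second moments, to the law of $(A,U,G,h(A,U))$. It therefore converges in Wasserstein-2 distance. So, holding the data fixed, we can couple a uniform index $I\in S_k$ with $(A,U,G)$ in such a way that
$$\mathbb E^*\big\|(A_I,U_I,g_I,\mathbf h_I)-(A,U,G,h(A,U))\big\|^2=o_p(1),$$
where $\mathbb E^*$ integrates over the coupling.

For $(\theta,\eta,t)\in\mathcal B$, put $s=\|\eta\|$ and $V=\mathbb E^*[t_I-sg_I\mid A,U,G]$. Note that $|\ell(A',x')-\ell(A,x)|\le|x'-x|+|A'-A||x'|$. Cauchy–Schwarz and the conditional Jensen inequality then give, uniformly on $\mathcal B$,
$$\|V\|_2\le\|t-sg\|_N,\qquad \langle\mathbf h,t\rangle_N=\mathbb E[hV]+o_p(1),$$
$$\frac1N\sum_i\ell(A_i,\theta U_i+t_i)=\mathbb E^*\ell\big(A,\theta U+sG+t_I-sg_I\big)+o_p(1)\ge\mathbb E\,\ell(A,\theta U+sG+V)+o_p(1).$$
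Also $\xi^\top\eta/\sqrt N\ge-\sqrt{\kappa_k}s-o_p(1)$. The objective defining $\phi$ is thus at least $\bar F(\theta,s,V)-o_p(1)$. Moreover, w.h.p. every point of $\mathcal B_\varepsilon$ is mapped into (8). Hence
$$\phi(\mathcal B_\varepsilon)\ge F_*+c_\varepsilon-o_p(1). \tag{9}$$

*Conclusion.* The set $\mathcal B$ is convex, so (7), (9) and the min-max theorem give $\Phi(\mathcal B)<\Phi(\mathcal B_\varepsilon)$ w.h.p.

Let $(\check\theta,\check\eta)$ minimize $J(\theta,\eta,W\eta)$ over the ball of radius $K$. The standard bound $\|W\|_{\rm op}\le\sqrt N+\sqrt d+O_p(1)$ shows that $\|W\|_{\rm op}\le2\sqrt N$ w.h.p., and then $(\check\theta,\check\eta,W\check\eta)\in\mathcal B$. This point attains $\Phi(\mathcal B)$, because $J$ is 1-Lipschitz in $t$ for $\|\cdot\|_N$. So it lies outside $\mathcal B_\varepsilon$ w.h.p.

For small $\varepsilon$, this puts $(\check\theta,\check\eta)$ in the interior of the ball, so it is a global minimizer by convexity. It is unique because the design has full column rank almost surely. Since $\varepsilon$ is arbitrary and $s_k>0$, all three limits follow. $\blacksquare$

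## Appendix B. Two Folds: Proof of Lemma 4.2

Put $N=n_c$ and $\hat\varphi_i=1-A_i/\hat\pi_i^a$ for $i\in S_c$. Let $\bar v_{ac}=N^{-1}\sum_{i\in S_c}\hat\varphi_iW_i$, the last $d$ coordinates of $v_{ac}$. Steps 1 and 2 below also hold with $a$ and $c$ exchanged.

**Step 1: the first three coordinates and the norm.** Condition on fold $a$. By (4), $\hat\varphi_i$ is a function of $(A_i,U_i,W_i^\top\nu_a)$. Lemma 4.1 and (F1) give
$$\frac1N\sum_{i\in S_c}\hat\varphi_i\,(1,U_i,W_i^\top\nu_a)\to\mathbb E[\varphi_a(1,U,G_a)],\qquad \|\hat\varphi\|_N^2\to\mathbb E\varphi_a^2. \tag{10}$$
The components of the $W_i$ orthogonal to $\nu_a$ are independent of $\hat\varphi$. Hence
$$\|\bar v_{ac}\|^2-(\nu_a^\top\bar v_{ac})^2\overset d=\|\hat\varphi\|_N^2\,\frac{\chi^2_{d-1}}N\to\kappa_c\,\mathbb E\varphi_a^2. \tag{11}$$
In particular, $\|\bar v_{ac}\|=O_p(1)$.

**Step 2: the fourth coordinate.** We show that
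$$\nu_c^\top\bar v_{ac}\to\omega_{ac}. \tag{12}$$
Let $t=(W_i^\top\nu_c)_{i\in S_c}$, so that $\nu_c^\top\bar v_{ac}=\langle\hat\varphi,t\rangle_N$. The vector $t$ depends only on fold $c$, and $\|t\|_N\le2$ w.h.p. by the operator norm bound. Split $\hat\varphi=\hat h+H(\nu_a)$, where
$$\hat h_i=1-A_i-A_ie^{-\hat\theta_aU_i+\hat s_a^2/2},\qquad H_i(\nu)=A_ie^{-\hat\theta_aU_i}\big(e^{\hat s_a^2/2}-e^{-\hat s_aW_i^\top\nu}\big).$$

Put $h(A,U)=\mathbb E[\varphi_a\mid A,U]=1-A-Ae^{-\theta_aU+s_a^2/2}$. By (F1), $N^{-1}\sum_i(\hat h_i-h(A_i,U_i))^2\to0$. Lemma 4.1 for fold $c$ then gives
$$\langle\hat h,t\rangle_N\to\frac{q_c}{s_c}\mathbb E[h(A,U)R_c]=\omega_{ac}.$$

It remains to show that $\langle H(\nu_a),t\rangle_N\to0$. Condition on $(\hat\theta_a,\hat s_a)$, which lies in a fixed compact set w.h.p. The direction $\nu_a$ is still uniform and independent of fold $c$. Let $\nu,\nu'$ be independent uniform directions, and put $\Omega=\mathbb E_\nu[H(\nu)H(\nu)^\top]$. Bounding the operator norm of $\Omega$ by its Frobenius norm gives
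$$\mathbb E_\nu\langle H(\nu),t\rangle_N^2=\frac{t^\top\Omega t}{N^2}\le\|t\|_N^2\,\frac{\|\Omega\|_F}{N}=\|t\|_N^2\Big(\mathbb E_{\nu,\nu'}\langle H(\nu),H(\nu')\rangle_N^2\Big)^{1/2}. \tag{13}$$

The last factor no longer involves the fit on fold $c$. For fixed $\nu,\nu'$, the products $H_i(\nu)H_i(\nu')$ are i.i.d. They have uniformly bounded variance and mean
$$\mathbb E\big[A_ie^{-2\hat\theta_aU_i}\big]\,e^{\hat s_a^2}\big(e^{\hat s_a^2\nu^\top\nu'}-1\big)=O(|\nu^\top\nu'|).$$
Since $\mathbb E(\nu^\top\nu')^2=1/d$, the quantity under the square root in (13) has expectation $O(1/N+1/d)$. Markov's inequality proves (12).

As $\|\tilde\nu_c-\nu_c\|\to0$, statements (10) and (12) show that the first four coordinates of $v_{ac}$ tend to $\mathbb E[\varphi_aZ]+(0,0,0,\omega_{ac})^\top$. Likewise, those of $v_{ca}$ tend to $\mathbb E[\varphi_cZ]+(0,0,\omega_{ca},0)^\top$. Thus $v'\to\mu_b$.

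**Step 3: the remaining coordinates.** Let $P$ be the orthogonal projection onto $\{\nu_a,\nu_c\}^\perp$. Then $\|v''\|=\|P\bar v_{ac}+P\bar v_{ca}\|$. By (11), (12) and their counterparts with the folds exchanged,
$$\|P\bar v_{ac}\|^2\to\kappa_c\mathbb E\varphi_a^2-\omega_{ac}^2,\qquad \|P\bar v_{ca}\|^2\to\kappa_a\mathbb E\varphi_c^2-\omega_{ca}^2 .$$
It remains to show that the inner product of these two vectors vanishes.

Condition on fold $a$, and rotate fold $c$ by any orthogonal $O$ that fixes $\nu_a$. This preserves the law of fold $c$ and leaves $\hat\varphi$, $\hat\theta_c$, $\hat s_c$ and $\nu_a^\top\nu_c$ unchanged. It sends the orthogonal pair $(\tilde\nu_c,P\bar v_{ac})$ in $\nu_a^\perp$ to $(O\tilde\nu_c,OP\bar v_{ac})$.

The only orthogonally invariant law on orthonormal pairs is the uniform one. Therefore, given fold $a$ and $(\hat\theta_c,\hat s_c,\nu_c)$, the vector $P\bar v_{ac}$ is spherically symmetric in the range of $P$, which has dimension $d-2$. Under the same conditioning $P\bar v_{ca}$ is fixed, because it depends on fold $c$ only through $(\hat\theta_c,\hat s_c,\nu_c)$. By (F2), the inner product tends to zero. Hence $\|v''\|^2\to\Lambda_b$. $\blacksquare$

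## Appendix C. The Third Fold: Proof of Lemma 4.3

Let $m$ be the number of treated units in $S_b$, so that $(m-p)/n_b\to1/2-\kappa_b>0$. In the basis of Lemma 4.2, write $X_b=[L,\ \Xi]$, where $L$ has the four columns given by $(1,U_j,W_j^\top\nu_a,W_j^\top\tilde\nu_c)$.

Condition on folds $a$ and $c$, on the treatments in fold $b$, and on $L$. Then $u_b$, $v'$ and $v''$ are fixed, while $\Xi$ is an $m\times(p-3)$ standard Gaussian matrix.

The second term of (5) is the minimum-norm solution $\delta$ of
$$L^\top\delta=v',\qquad \Xi^\top\delta=v''.$$
Put $\delta_0=L(L^\top L)^{-1}v'$. Let the columns of $B\in\mathbb R^{m\times(m-4)}$ be an orthonormal basis of $\ker L^\top$. The solutions of the first equation are $\delta_0+B\zeta$, with squared norm $\|\delta_0\|^2+\|\zeta\|^2$. Minimizing subject to the second equation gives the exact decomposition
$$w_b=\Big(\frac{u_b}{n_b}+\delta_0\Big)+B\zeta,\qquad \zeta=\Gamma(\Gamma^\top\Gamma)^{-1}\varrho, \tag{14}$$
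where $\Gamma=B^\top\Xi$ and $\varrho=v''-\Xi^\top\delta_0$. Since $B^\top\delta_0=0$, the standard Gaussian matrix $\Gamma$ is independent of $\varrho$.

*The first summand.* By (F1), $L^\top L/n_b\to M$. By (4), the $j$th entry of $u_b$ is a function of the $j$th row of $L$. Its parameters converge by Lemma 4.1 and $\nu_a^\top\nu_c\to0$. Expanding the square and using (F1) and $v'\to\mu_b$, we obtain
$$n_b\Big\|\frac{u_b}{n_b}+\delta_0\Big\|^2\to\mathbb E\Big[A\big(Q_a+Q_c+Z^\top M^{-1}\mu_b\big)^2\Big],\qquad n_b\|\delta_0\|^2\to\mu_b^\top M^{-1}\mu_b. \tag{15}$$

*The second summand.* Conditionally, $\varrho\sim\mathcal N(v'',\|\delta_0\|^2I_{p-3})$. Lemma 4.2 and (15) give
$$\|\varrho\|^2\to\Lambda_b+\kappa_b\,\mu_b^\top M^{-1}\mu_b .$$
The reciprocal of $[(\Gamma^\top\Gamma)^{-1}]_{11}$ is the squared distance from the first column of $\Gamma$ to the span of the other $p-4$ columns in $\mathbb R^{m-4}$. It is therefore $\chi^2_{m-p}$. Rotating $\varrho$ to the first axis, we get
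$$n_b\|\zeta\|^2=n_b\,\varrho^\top(\Gamma^\top\Gamma)^{-1}\varrho\overset d=\frac{n_b\|\varrho\|^2}{\chi^2_{m-p}}\to\frac{\Lambda_b+\kappa_b\,\mu_b^\top M^{-1}\mu_b}{1/2-\kappa_b}. \tag{16}$$

*The cross term.* Replacing $\Gamma$ by $O\Gamma$, for orthogonal $O$, preserves its law and replaces $\zeta$ by $O\zeta$. So $B\zeta$ is spherically symmetric in a subspace of dimension $m-4$, while the first summand of (14) is fixed. Both have norm $O_p(n_b^{-1/2})$. By (F2), their inner product is $o_p(1/n_b)$.

Adding the first limit in (15) to (16) gives $n_b\|w_b\|^2\to f_b$. $\blacksquare$
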